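# A Short Convergence Proof for Lucidi's Recursive Quadratic Programming Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the two convergence theorems for Lucidi's algorithm for equality constrained minimization. The hypotheses are the original ones: twice continuously differentiable functions, independent constraint gradients, bounded primal iterates and directions, and bounded Hessian approximations that are uniformly positive definite on the tangent spaces. Under these hypotheses, the stepsizes are bounded away from zero and the Kuhn–Tucker residuals are square summable, so that every accumulation point is a Kuhn–Tucker pair. If, in addition, the primal iterates converge and the full primal steps are superlinear, then the unit stepsize is eventually accepted.

**Key Words.** Recursive quadratic programming, exact augmented Lagrangians, global convergence, Maratos effect.

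## 1. Introduction

A line search function for recursive quadratic programming must force convergence from remote starting points without rejecting the full step near a solution. Differentiable exact penalty functions meet both requirements. Powell and Yuan (Ref. 1) showed this using Fletcher's function. Lucidi (Ref. 2), building on work of Dixon (Ref. 3), did so using the exact augmented Lagrangian of Di Pillo and Grippo (Ref. 4), with finite differences in place of second derivatives. A related method for inequality constraints appears in Ref. 5.

The main result of Ref. 2, Theorem 4.1, states that all accumulation points are Kuhn–Tucker (K–T) pairs. Its proof contains two arguments by contradiction along subsequences, one for the penalty parameter and one for the directions, each with its own proof that the multipliers are bounded. For three further steps, the reader is referred to Ref. 1 or to a technical report. Acceptance of the unit stepsize, Theorem 5.1 of Ref. 2, requires a separate series of expansions.

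The later analyses known to us concern modified algorithms under stronger hypotheses. Na, Anitescu, and Kolar (Ref. 6) simplify the method by using exact second derivatives and another penalty rule; they analyze stochastic variants and refer to Ref. 2 for the deterministic argument. Hong, Na, Mahoney, and Kolar (Ref. 7) study an inexact Newton method with a similar line search function. Both papers assume bounded multipliers and at least Lipschitz continuous Hessians.

Here, we prove both theorems of Ref. 2 for the unmodified algorithm, under the original hypotheses and for the whole original range of parameters. Two observations shorten the argument.

(a) The multiplier is controlled by the residual that the line search function penalizes. Hence, the penalty parameter can be bounded directly, before the multipliers are known to be bounded. A single summation then bounds both the multipliers and the total decrease.

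(b) The search direction is an approximate Newton direction for the two penalized residuals. A step of length $\alpha$ therefore multiplies the penalty term by $(1-\alpha)^2$, up to a small error. This one estimate gives termination of the line search, a uniform lower bound on the stepsizes, and the control of the penalty term needed for the unit step.

No subsequence is extracted, and the gradient of the line search function is never computed. The proof also yields square summability of the K–T residuals, which is more than is stated in Ref. 2.

Several ingredients are borrowed. The splitting of the direction into normal and tangential parts is used in Refs. 1 and 2. From Ref. 2 we take the optimality measure, the use of quadratic growth in the multiplier, and the trapezoidal comparison of the full-step decrease with half the predicted decrease (see also Ref. 1). Bounding the stepsizes from below and summing the decreases is a standard scheme, followed for instance in Ref. 7. The viewpoint in (b) is that of inexact Newton methods (Ref. 8).

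Sections 2 and 3 fix the notation and recall the algorithm. Section 4 proves global convergence, and Section 5 treats the unit stepsize.

## 2. Problem Formulation and Preliminaries

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ be of class $C^2$, and consider the problem

$$\text{(P)}\qquad \text{minimize } f(x),\qquad \text{s.t. } h(x)=0.$$

Norms are Euclidean, and a prime denotes transposition. We write $z=(x,\lambda)$ and $L(z):=f(x)+\lambda'h(x)$. The K–T pairs are the zeros of the full gradient $\nabla L=(\nabla_xL,h)$.

Let $A(x):=\nabla h(x)$, an $n\times m$ matrix, and $M(x):=A(x)'A(x)$. The residual

$$r(z):=A(x)'\nabla_xL(z)=A(x)'\nabla f(x)+M(x)\lambda \tag{1}$$

is of class $C^1$ and is affine in $\lambda$. For $c,\eta>0$, the exact augmented Lagrangian is

$$S(z;c):=L(z)+P(z;c),\qquad P(z;c):=(c/2)\|h(x)\|^2+(\eta/2)\|r(z)\|^2. \tag{2}$$

A function written without arguments is evaluated at the current $z$ and $c$.

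Given an $n\times n$ matrix $B$, the primal direction $d$ solves

$$\min_d\ (1/2)d'Bd+\nabla f'd,\qquad \text{s.t. } A'd+h=0. \tag{3}$$

Only the quadratic form of $B$ matters, so we take $B$ symmetric. By the optimality conditions for (3), there is a vector $v\in\mathbb R^m$ such that

$$\nabla_xL=Av-Bd,\qquad h=-A'd. \tag{4}$$

In particular, if $d=0$, then $(x,\lambda-v)$ is a K–T pair.

## 3. Algorithm

The algorithm searches along a direction $s=(d,p)$, whose dual part $p$ is obtained from the difference quotient

$$y(t):=[r(x+td,\lambda)-r(x,\lambda)]/t. \tag{5}$$

Its tests involve two scalars, both depending on $c$:

$$D:=\nabla L's-2P,\qquad E:=d'Bd+2P. \tag{6}$$

**Algorithm 3.1** (Ref. 2).

*Data.* $z_1$, $B_1$; $c_0,\eta,\sigma>0$; $0<\delta_1\le\delta_2<1$; $\mu\in(0,1/2)$; $\gamma\in(0,1)$; $\rho_1\ge1$; $\rho_2\in(0,1]$.

*Step 0.* Put $k=1$ and $c=c_0$.

*Step 1.* With $z=z_k$ and $B=B_k$, solve (3) for $d=d_k$. Stop if $d=0$. Otherwise, put $\alpha=1$ and pick $t\in(0,\sigma)$.

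*Step 2.* Put $s=(d,p)$, where

$$Mp=-r-y(t). \tag{7}$$

*Step 3.* Keep $c$ if

$$E\ge P\qquad\text{and}\qquad D\le-(\gamma/2)E. \tag{8}$$

Otherwise, replace $c$ by the least number not smaller than $\rho_1c$ for which (8) holds.

*Step 4.* Go to Step 6 if

$$S(z+\alpha s;c)\le S(z;c)+\mu\alpha D. \tag{9}$$

*Step 5.* Replace $\alpha$ by a number in $[\delta_1\alpha,\delta_2\alpha]$. If now $\alpha<\rho_2t$, put $t=\alpha$ and return to Step 2. Otherwise, return to Step 4.

*Step 6.* Put $\alpha_k=\alpha$, $c_k=c$, and $z_{k+1}=z+\alpha s$. Choose $B_{k+1}$, increase $k$ by one, and return to Step 1.

Only the notation differs from Ref. 2, where $d,p,D$ are called $\Delta x,\Delta\lambda,DS$, and where our test (8) is numbered (12). When $h\ne0$, each inequality in (8) amounts to a lower bound on $c$. The update in Step 3 is thus the maximum of $\rho_1c$ and these two bounds, which is formula (13) of Ref. 2. We shall see that (8) always holds when $h=0$.

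We call each execution of Step 4 a *trial*. By Steps 1 and 5, at Step 2 and at every trial we have

$$0<t\le\tau\alpha\le\tau,\qquad \tau:=\max\{\sigma,1/\rho_2\}\ge1. \tag{10}$$

## 4. Global Convergence

Fix a run of the algorithm, finite or infinite. The following hypothesis of Ref. 2 is in force for the rest of the paper.

**Assumption H1.**

(i) The generated $x_k$, $d_k$, and $B_k$ are bounded.

(ii) $A(x)$ has rank $m$ for every $x$.

(iii) There is a $\beta>0$ such that, for every $k$, $u'B_ku\ge\beta\|u\|^2$ whenever $A(x_k)'u=0$.

Then (3) and (7) have unique solutions. The points $x_k+\theta d_k$, $0\le\theta\le\tau$, lie in a fixed closed ball. On this ball, $M^{-1}$ is bounded, and $A'\nabla f$ and $M$ are Lipschitz continuous.

All constants below, including those implied by $O(\cdot)$, may depend on the run, but not on the iteration or the trial. We measure optimality by

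$$w:=(\|d\|^2+\|r\|^2)^{1/2}.$$

The values of $h,r,w$ at iteration $k$ are denoted by $h_k,r_k,w_k$.

**Proposition 4.1.** After each execution of Step 2,

$$\lambda=O(1+\|r\|),\qquad s=O(w),\qquad \nabla L=O(w). \tag{11}$$

Moreover, there is a constant $K>0$ such that, whatever the value of $c$,

$$|D+E|\le K\|h\|w. \tag{12}$$

**Proof.** By (1), $\lambda=M^{-1}(r-A'\nabla f)=O(1+\|r\|)$. Since $d$ is bounded, (1) and (5) give

$$y(t)=O\big((1+\|\lambda\|)\|d\|\big)=O(\|d\|+\|r\|\,\|d\|)=O(w).$$

Hence, $p=O(w)$ by (7). Multiplying the first equation in (4) by $A'$ gives $Mv=r+A'Bd$. Thus, $v=O(w)$, and then $\nabla L=O(w)$ by (4). Finally, (4) and (6) give $D+E=h'(p-v)$, which proves (12). □

These estimates suffice to settle the behavior of the penalty parameter.

**Proposition 4.2.** Step 3 is well defined, and there are constants $\bar c,\kappa>0$ such that, at every trial,

$$c_0\le c\le\bar c,\qquad D\le-\kappa w^2. \tag{13}$$

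**Proof.** Let $e:=-AM^{-1}h$. Then $A'(d-e)=0$, so that $(d-e)'(B-\beta I)(d-e)\ge0$. Expanding this inequality and using $e=O(\|h\|)$ and $h=O(\|d\|)$, we obtain

$$d'Bd\ge\beta\|d\|^2-O(\|h\|\,\|d\|)\ge(\beta/2)\|d\|^2-b\|h\|^2$$

for some constant $b>0$. With $a:=\min\{\beta,\eta\}/2$, it follows that, for every $c>0$,

$$E-P=d'Bd+P\ge aw^2+(c/2-b)\|h\|^2. \tag{14}$$

Suppose that $h=0$ or that $c\ge c^*:=2b+2K^2/a$. Then (14) and (12) give

$$E-P\ge aw^2+(K^2/a)\|h\|^2\ge2K\|h\|w\ge2|D+E|.$$

Thus, $E\ge P\ge0$ and $D\le-E/2$, so (8) holds. Consequently, $c$ is changed only when $h\ne0$ and $c<c^*$, and its new value is at most $\rho_1c^*$. We may take $\bar c:=\max\{c_0,\rho_1c^*\}$.

At every trial (8) holds, so $\|h\|^2\le2P/c_0\le2E/c_0$. By (14),

$$aw^2\le E+b\|h\|^2\le(1+2b/c_0)E.$$

Together with $D\le-(\gamma/2)E$, this proves (13). □

Next, we sum the decreases of the line search function.

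**Proposition 4.3.** For every iteration $k$ that is reached,

$$\|r_k\|^2+\sum_{j<k}\alpha_jw_j^2=O(1). \tag{15}$$

In particular, $\lambda$, $w$, and $s$ are bounded over all trials.

**Proof.** For $j<k$, (9) and (13) give

$$S(z_{j+1};c_j)+\mu\kappa\alpha_jw_j^2\le S(z_j;c_j)=S(z_j;c_{j-1})+(1/2)(c_j-c_{j-1})\|h_j\|^2.$$

The $c_j$ are nondecreasing and at most $\bar c$, so summation yields

$$S(z_k;c_{k-1})+\mu\kappa\sum_{j<k}\alpha_jw_j^2\le S(z_1;c_0)+(\bar c/2)\sup_j\|h_j\|^2.$$

On the other hand, by (2) and the first estimate in (11),

$$S(z_k;c_{k-1})\ge(\eta/2)\|r_k\|^2-O(1+\|r_k\|)\ge(\eta/4)\|r_k\|^2-O(1).$$

This proves (15). The last assertion follows from (11) and the boundedness of $d$. □

All points at which functions are evaluated below therefore lie in a fixed closed ball of $\mathbb R^{n+m}$. We write $\varepsilon$ for any scalar or vector that tends to zero as $\alpha w\to0$, uniformly over the trials. The next estimate will be used twice: first with $\alpha$ small, and then with $w$ small.

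**Proposition 4.4.** At every trial,

$$r(z+\alpha s)=(1-\alpha)r+\varepsilon\alpha\|d\|, \tag{16}$$

$$P(z+\alpha s;c)=(1-\alpha)^2P+\varepsilon\alpha w^2. \tag{17}$$

**Proof.** By (1), (5), and (7),

$$\begin{aligned}
r(z+\alpha s)&=r+\alpha y(\alpha)+\alpha M(x+\alpha d)p\\
&=(1-\alpha)r+\alpha[y(\alpha)-y(t)]+\alpha[M(x+\alpha d)-M]p.
\end{aligned}$$

The Jacobian $J$ of $r$ with respect to $x$ is uniformly continuous on bounded sets. Since $t\le\tau\alpha$, both $y(\alpha)$ and $y(t)$ are of the form $J(z)d+\varepsilon\|d\|$. Also,

$$[M(x+\alpha d)-M]p=O(\alpha\|d\|w)=\varepsilon\|d\|.$$

This proves (16). Since $A'd=-h$, Taylor's formula gives likewise

$$h(x+\alpha d)=(1-\alpha)h+\varepsilon\alpha\|d\|.$$

Taking squared norms here and in (16), and using $h,r,d=O(w)$ and $c\le\bar c$, we obtain (17). □

We can now prove the main theorem.

**Theorem 4.1.** Under Assumption H1, every line search ends after a uniformly bounded number of trials, and the stepsizes $\alpha_k$ are bounded away from zero. Either the algorithm stops at a point $x_k$ which, with a suitable multiplier, is a K–T pair, or it generates a bounded infinite sequence $\{z_k\}$ such that

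$$\sum_{k=1}^\infty\big(\|d_k\|^2+\|\nabla L(z_k)\|^2\big)<\infty. \tag{18}$$

In the latter case, every accumulation point of $\{z_k\}$ is a K–T pair for Problem (P).

**Proof.** By Taylor's formula and (11),

$$L(z+\alpha s)=L+\alpha\nabla L's+O(\alpha^2w^2).$$

Adding (17), and noting that $P=O(w^2)$, we obtain

$$S(z+\alpha s;c)-S(z;c)=\alpha D+[O(\alpha)+\varepsilon]\,\alpha w^2.$$

Since $w$ is bounded, there is a constant $\bar\alpha\in(0,1]$ such that the bracket is at most $(1-\mu)\kappa$ at every trial with $\alpha\le\bar\alpha$. By (13), every such trial satisfies (9).

After $i$ reductions we have $\alpha\le\delta_2^i$, which bounds the number of trials. Each rejected stepsize exceeds $\bar\alpha$, so $\alpha_k\ge\delta_1\bar\alpha$.

A stop at Step 1 gives a K–T pair by (4). If there is no stop, (15) gives $\sum_k w_k^2<\infty$, and (18) follows from (11). The last assertion follows from the continuity of $\nabla L$. □

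**Remark 4.1.** If $\rho_1>1$, then (13) shows that $c$ changes only finitely often. The proof does not use this fact, and so it also covers the value $\rho_1=1$ allowed in Ref. 2.

## 5. Superlinear Convergence

We now consider an infinite run and add the local hypothesis.

**Assumption H2.** The sequence $\{x_k\}$ converges to a point $\hat x$, and

$$x_k+d_k-\hat x=o(\|x_k-\hat x\|).$$

Ref. 2 also assumes that $\{\lambda_k\}$ converges. This is automatic: since $w_k\to0$, we have $r_k\to0$, and (1) shows that $\lambda_k$ tends to a limit $\hat\lambda$. By Theorem 4.1, $\hat z:=(\hat x,\hat\lambda)$ is a K–T pair.

In this section, all quantities refer to the first trial of iteration $k$, where $\alpha=1$, and limits are taken as $k\to\infty$. Since $w_k\to0$, Proposition 4.4 reads

$$r(z+s)=o(\|d\|),\qquad P(z+s;c)=o(w^2). \tag{19}$$

**Proposition 5.1.** Under Assumptions H1 and H2, $\|d\|/\|x-\hat x\|\to1$ and

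$$z+s-\hat z=o(\|d\|). \tag{20}$$

**Proof.** The first assertion follows from Assumption H2 and the triangle inequality. Hence, $x+d-\hat x=o(\|d\|)$. Since $r(\hat z)=0$ and $r$ is Lipschitz continuous on bounded sets, (1) and (19) give

$$M(\hat x)(\lambda+p-\hat\lambda)=r(\hat x,\lambda+p)=r(z+s)+O(\|x+d-\hat x\|)=o(\|d\|).$$

As $M(\hat x)$ is nonsingular, (20) follows. □

**Theorem 5.1.** Under Assumptions H1 and H2, the first trial is accepted at every sufficiently late iteration. Thus, $\alpha_k=1$ for all large $k$, and

$$\|z_{k+1}-\hat z\|=o(\|x_k-\hat x\|).$$

**Proof.** Since $\nabla L(\hat z)=0$, (20) gives $\nabla L(z+s)=o(w)$. The Hessian of $L$ is uniformly continuous on bounded sets, and $s=O(w)\to0$. The trapezoidal rule therefore gives

$$L(z+s)-L(z)=(1/2)[\nabla L(z)+\nabla L(z+s)]'s+o(\|s\|^2)=(1/2)\nabla L(z)'s+o(w^2).$$

By (19) and (6),

$$S(z+s;c)-S(z;c)=(1/2)\nabla L's-P+o(w^2)=D/2+o(w^2).$$

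By (13), the right-hand side is at most $\mu D-(1/2-\mu)\kappa w^2+o(w^2)$. Since $\mu<1/2$, the test (9) holds with $\alpha=1$ for all large $k$. The rate follows from Proposition 5.1. □

## 6. Conclusions

Under the hypotheses of Ref. 2, both convergence theorems for Lucidi's algorithm rest on the descent bound (13) and the contraction (17) of the penalty term. The first requires no prior bound on the multipliers. The second requires only continuity of the second derivatives, and it serves for short steps and for the unit step alike. Together, they also give a positive lower bound on the stepsizes and square summability of the K–T residuals along each run satisfying Assumption H1.

## References

1. POWELL, M. J. D., and YUAN, Y., *A Recursive Quadratic Programming Algorithm That Uses Differentiable Exact Penalty Functions*, Mathematical Programming, Vol. 35, pp. 265–278, 1986.
2. LUCIDI, S., *Recursive Quadratic Programming Algorithm That Uses an Exact Augmented Lagrangian Function*, Journal of Optimization Theory and Applications, Vol. 67, pp. 227–245, 1990.
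3. DIXON, L. C. W., *On the Convergence Properties of Variable Metric Recursive Quadratic Programming Methods*, Report No. NOC 110, The Hatfield Polytechnic, 1980.
4. DI PILLO, G., and GRIPPO, L., *A New Class of Augmented Lagrangians in Nonlinear Programming*, SIAM Journal on Control and Optimization, Vol. 17, pp. 618–628, 1979.
5. DI PILLO, G., FACCHINEI, F., and GRIPPO, L., *An RQP Algorithm Using a Differentiable Exact Penalty Function for Inequality Constrained Problems*, Mathematical Programming, Vol. 55, pp. 49–68, 1992.
6. NA, S., ANITESCU, M., and KOLAR, M., *An Adaptive Stochastic Sequential Quadratic Programming with Differentiable Exact Augmented Lagrangians*, arXiv:2102.05320, 2021.
7. HONG, I., NA, S., MAHONEY, M. W., and KOLAR, M., *Constrained Optimization via Exact Augmented Lagrangian and Randomized Iterative Sketching*, Proceedings of the 40th International Conference on Machine Learning, PMLR, Vol. 202, 2023; arXiv:2305.18379.
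8. DEMBO, R. S., EISENSTAT, S. C., and STEIHAUG, T., *Inexact Newton Methods*, SIAM Journal on Numerical Analysis, Vol. 19, pp. 400–408, 1982.
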